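# Capacity-Achieving Posterior Matching on the Cube via Knothe–Rosenblatt and Weighted Brenier Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mesa, Ma, Gorantla and Coleman used optimal transport to extend posterior matching to message points in $\mathbb R^d$. Their main theorem asserts that ergodicity, reliability and achieving every rate below capacity are equivalent, and they asked for transport costs that guarantee ergodicity. We show that the equivalence fails in that generality. For messages on the unit cube, we prove results that need no ergodicity hypothesis.

For Knothe–Rosenblatt maps, ergodicity and reliability are each equivalent to a single-letter condition. For Brenier maps with sufficiently separated cost weights, this condition and a second one on the faces of the cube imply ergodicity, reliability and exponential localization. Neither result needs smoothness. Under additional Hölder and balance conditions, the Brenier scheme achieves every rate below capacity.

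Finally, consider any dimension and any memoryless channel whose capacity is positive, finite and attained. We construct an input map for which the Knothe–Rosenblatt scheme achieves every rate below capacity, and for which each such rate is achieved by some Brenier scheme. If the optimal input has finite support, one Brenier scheme achieves all of these rates.

**Index Terms:** feedback, posterior matching, optimal transport, ergodicity, random dynamical systems.

## I. Introduction

Suppose that a point $W$ of the unit cube is to be conveyed over a memoryless channel with noiseless feedback, without common randomness or a preset block length. A posterior matching (PM) encoder keeps a state, initially $W$, and transmits a fixed function of it. After each output $y$, it applies to the state a map $S_y$ that carries the one-step posterior back to the uniform prior. The scheme is *reliable* if the outputs determine $W$. It *achieves rate* $R$ if, in addition, the posterior after $n$ steps concentrates on a convex set of volume about $e^{-nR}$.

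Every PM scheme maximizes mutual information, but this does not make it reliable. In one dimension the natural $S_y$ is a distribution function, and compositions of such maps are monotone. In higher dimensions the natural choices are the Brenier and Knothe–Rosenblatt (KR) maps. Their compositions may stretch and bend sets while shrinking volume. This paper gives conditions on a single channel use under which these schemes nevertheless achieve capacity.

### A. Previous and Related Work

Shayevitz and Feder [2] introduced PM on the unit interval, unifying the schemes of Horstein [3] and Schalkwijk–Kailath [4]. They proved optimality under regularity assumptions and a condition excluding fixed points. Shared randomness allows simpler proofs [5], [6]. Recent work treats non-asymptotic bounds for binary-input symmetric channels [7] and distortion for a scalar message [8].

The closest work is that of Mesa, Ma, Gorantla and Coleman [1], who defined PM in $\mathbb R^d$ and proposed the Brenier and KR constructions. Their Theorem 6.9 states that reliability, ergodicity of the encoder state, and achieving every rate below capacity are equivalent. They left open when ergodicity holds, and whether the transport cost can be designed to force it.

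Two implications of that theorem are false as stated. Section VII-C gives an ergodic scheme that is unreliable, and a reliable Gaussian KR scheme that does not achieve capacity. From [1] we use only the elementary properties recalled in Section III-A.

Several of our tools have antecedents:

- Carlier, Galichon and Santambrogio [9] proved that Brenier maps converge in $L^2$ to the KR map as the cost weights separate. Bonnotte [10] studied this limit for smooth periodic densities.
- The reversed iteration of the encoder maps, and the martingale used in Theorem 5.2, come from [2].
- Studying random maps through pairs of trajectories goes back at least to Le Jan [11]; see also [12].
- Section VI adapts the local stable manifold argument [13]. The use of maximal functions in place of smoothness is known for random maps in one dimension [14], [15].

### B. Main Contribution

Let $C$ be the capacity, and split it by the chain rule as $C=I_1+\dots+I_d$, where $I_k=I(W_k;Y\mid W_1,\dots,W_{k-1})$. Our main result, Theorem 6.6, has three parts.

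(a) The KR scheme is ergodic if and only if it is reliable, and this happens exactly when a single-letter condition (C1) holds. Under a grid condition (C3), it then achieves every rate below $C$.

(b) Assume (C1) and a single-letter boundary condition (C2). Then every Brenier scheme with sufficiently separated weights is ergodic and reliable. It locates $W$ to within $e^{-an}$, where $a$ can be brought arbitrarily close to $\min_kI_k$ by separating the weights further.

(c) If also the likelihood is locally $\alpha$-Hölder in the sense of (C4), and $\max_kI_k<(1+\alpha)\min_kI_k$, then these Brenier schemes achieve every rate below $C$.

For every channel with positive, finite and attained capacity, we construct an input map that satisfies (C1)–(C3) and has all $I_k$ equal. On the cube, this answers the cost design question of [1]. We also verify all the hypotheses for the four-quadrant brain–computer interface of [1].

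The main difficulty is in (b). Convergence in $L^2$ gives no control of derivatives, and it cannot exclude invariant sets of tiny measure. We obtain derivative control from the fact that the Brenier and KR maps have the same mean log-Jacobian. We then show that a trajectory which fails to merge with a typical one must stay near a face of the cube, and (C2) rules this out.

Sections II and III set up the problem. Section IV compares the two transport maps. Section V treats reliability, and Section VI treats rates. Section VII gives applications and the two counterexamples, and Section VIII concludes.

## II. Definitions and Notations

### A. General Definitions

- Logarithms are natural. The letter $c$ denotes positive constants that depend only on $d$, unless stated otherwise.
- $\mathsf W=(0,1)^d$, and $\bar\nu$ is the uniform law on $\mathsf W$. We write $|\cdot|$ for Euclidean norm and for volume, and $\mathsf B(z,r)$ for an open ball.
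- A vector $z$ has coordinates $z_k$, and $z_{<k}=(z_1,\dots,z_{k-1})$. When a time index is present we write $z[k]$ and $z[{<}k]$.
- For positive weights $\ell=(\ell_1,\dots,\ell_d)$, put
$$\Lambda=\operatorname{diag}(\ell_k),\qquad |h|_\ell=\max_k\ell_k|h_k|,\qquad \kappa=\max_{k<d}\ell_{k+1}/\ell_k,$$
with $\kappa=0$ if $d=1$. Let $Q_\ell(z,\rho)=\{z':|z'-z|_\ell\le\rho\}$.
- For a positive measure $\mu$ on $\mathbb R^d$ with period $2$ in each coordinate, $\langle\mu\rangle$ is its mass per unit volume. Its maximal function is $\mathcal M\mu(z)=\sup_\rho\mu(Q_\ell(z,\rho))/|Q_\ell(z,\rho)|$. Rescaling by $\Lambda$ and applying the Hardy–Littlewood inequality over many periods gives, uniformly in $\ell$,
$$\bar\nu\{\mathcal M\mu>t\}\le c\langle\mu\rangle/t.\tag{1}$$

Alphabets are standard Borel, families of maps are jointly measurable, and probability spaces are complete.

**Lemma 2.1.** Suppose that $Z^s\to Z$ in probability and that each $(Z^s,V)$ has the law of $(Z,V)$. Then $F(Z^s,V)\to F(Z,V)$ in probability, for every measurable $F$ with values in a separable metric space.

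*Proof.* By Lusin's theorem, $F$ is uniformly continuous on a compact set of probability close to one under the common law. ∎

### B. Results from Optimal Transport Theory

Let $f$ be a probability density on $\mathsf W$. The KR map $K$ from $\bar\nu$ to $f\bar\nu$ is defined recursively: $K_k(z_{<k},\cdot)$ is the quantile function of $w_k$ under $f$, given $w_{<k}=K_{<k}(z)$. We use three published results.

**(T1)** (Brenier, Alexandrov, McCann; see [17, Chs. 2 and 4].) The cost $|\Lambda(z-w)|^2$ has a unique optimal map $T$ from $\bar\nu$ to $f\bar\nu$. Its a.e. inverse is optimal in the other direction. We have $\Lambda T\Lambda^{-1}=\nabla u$ with $u$ convex. The subdifferential $\partial u$ is differentiable a.e., and its derivative is the density of the absolutely continuous part of the distributional Hessian. With $J(z)=D^2u(\Lambda z)$, we have $f(T(z))\det J(z)=1$ a.e.

**(T2)** ([9, Thm. 2.1].) As $\kappa\to0$, $T\to K$ in $L^2(\bar\nu)$.

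**(T3)** (Caffarelli [18].) Let $\Omega$ be open and convex with $\mathsf B(0,1)\subset\Omega\subset\mathsf B(0,d)$, and let $0<\alpha<1$. Let $v$ be a convex Alexandrov solution of $\det D^2v=F$ in $\Omega$, vanishing on $\partial\Omega$, where $1/2\le F\le2$ and $[F]_{C^\alpha}\le1$. Then $v$ is $C^{2,\alpha}$ at distance at least $r$ from $\partial\Omega$, with norm bounded in terms of $d,\alpha,r$.

## III. The Message Point Feedback Communication Problem

### A. System Description

Fix a channel $P_{Y|X}$ and an input law $P_X^*$ with $0<C=I(X;Y)<\infty$. We think of $P_X^*$ as capacity-achieving, possibly under a cost constraint, although the proofs do not use this.

An *input map* is a measurable $\phi$ that pushes $\bar\nu$ to $P_X^*$. Let $W\sim\bar\nu$, let $Y$ be the output for the input $\phi(W)$, and let $f_y$ be the density of $W$ given $Y=y$. Then $\log f_Y(W)$ is integrable with mean $C$.

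A *PM scheme* consists of $\phi$ and maps $S_y,T_y$ such that $T_y$ pushes $\bar\nu$ to $f_y\bar\nu$ and $S_y\circ T_y$ is the identity a.e. The encoder runs
$$\tilde W_1=W,\qquad X_n=\phi(\tilde W_n),\qquad \tilde W_{n+1}=S_{Y_n}(\tilde W_n).$$
The *KR scheme* takes $T_y$ to be the KR map $K_y$. The *Brenier scheme with weights* $\ell$ takes $T_y$ from (T1). The latter is the scheme of [1] with cost matrix $\Lambda^2$, or equivalently the unweighted Brenier scheme on the box $\Lambda\mathsf W$.

By induction, $\tilde W_{n+1}$ is uniform and independent of $Y_{1:n}$. Hence the outputs are i.i.d. and $(\tilde W_n,Y_n)$ is a stationary Markov chain [1, Sec. IV]. Moreover,
$$W=T_{1:n}(\tilde W_{n+1}),\qquad T_{1:n}=T_{Y_1}\circ\dots\circ T_{Y_n}.\tag{2}$$

We also iterate these maps from other starting points. For this, $V_1,V_2,\dots$ are i.i.d. with law $P_Y$ and independent of the starting points, and $T^{(n)}=T_{V_n}\circ\dots\circ T_{V_1}$. This random map has the law of $T_{1:n}$.

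### B. Reliability and Rate

We use the definitions of [1]. Let $\psi_n$ be the law of $W$ given $Y_{1:n}$.

**Definition 3.1.** The scheme is *ergodic* if the tail $\sigma$-field of $(\tilde W_n)$ is trivial. It is *reliable* if $W$ is a.s. a function of $Y_{1:\infty}$. It *achieves rate* $R$ if it is reliable and, for every $\epsilon>0$, there are open convex sets $A_n$ determined by $Y_{1:n}$ such that, almost surely,
$$\liminf_n\psi_n(A_n)\ge1-\epsilon,\qquad \liminf_n-\tfrac1n\log|A_n|\ge R.$$

### C. Single-Letter Conditions

Let $F_k(\cdot\mid w_{<k},y)$ be the distribution function of $W_k$ given $(W_{<k},Y)$. Put $I_k=I(W_k;Y\mid W_{<k})$, and let $I_{\min}$ and $I_{\max}$ be the smallest and largest of these.

**(C1)** *No fixed level.* For every $k$ and every $\theta\in(0,1)$, the event $\{W_k\le\theta\}$ is not independent of $(W_{<k},Y)$.

**(C2)** *Informative faces.* For every $k$ and $i\in\{0,1\}$, there are a bounded measurable $g$ and a continuous $h$ on $[0,1]^{k-1}$ with $\mathbb Eg(Y)=0$ and $\int h>0$, such that
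$$\mathbb E[g(Y)\mid W=w]\ge h(w_{<k})$$
for a.e. $w$ within some positive distance of the face $\{w_k=i\}$. For $k=1$, $h$ is a positive constant.

**(C3)** *Grid structure.* For some finite product grid, each $F_k(\cdot\mid w_{<k},y)$ depends on $w_{<k}$ only through its grid cell.

**(C4)** *Local Hölder likelihood, with exponent $\alpha\in(0,1)$.* There is a function $\Theta\ge1$ of $(W,Y)$, with $\mathbb E\log\Theta<\infty$, such that a.s. $\log f_Y$ is $\alpha$-Hölder with constant $\Theta$ on $\mathsf W\cap\mathsf B(W,1/\Theta)$.

Condition (C1) implies $I_{\min}>0$. For $d=1$ it is the fixed-point-free condition of [2]. If $\phi$ is constant on the cells of a finite product grid, then (C3) holds, and (C4) holds for every $\alpha$.

## IV. Optimal Transport Maps with Separated Weights

Fix a density $f$ with $\int f\log f<\infty$; almost every $f_y$ qualifies. Let $T$ and $K$ be its Brenier and KR maps.

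Let $D_k(z)$ be the a.e. derivative of $K_k$ in $z_k$, and put $D=\operatorname{diag}(D_k)$. The derivative of a quantile function is the reciprocal of the density at the quantile. Hence $D_k>0$ a.e. and $\det D=1/f(K)$. Since $\int D_k\le1$, each $\log D_k$ is integrable. Together with (T1), this gives
$$\int_{\mathsf W}\log\det J=\int_{\mathsf W}\log\det D=-\int f\log f.\tag{3}$$
When $f=f_Y$ is random, the mean of $\log D_k$ is $-I_k$.

### A. A Pointwise Lipschitz Bound

We remove the boundary by the standard device of reflection. Extend $T$ and $K$ to $\mathbb R^d$ so that they commute with the reflections in the hyperplanes $\{z_k=j\}$, $j\in\mathbb Z$. Extend $f$ to be invariant under these reflections.

Reflecting a pair $(z,T(z))$ preserves its cost. Folding two arbitrary points back into the cube does not increase their cost. The extended $T$ is therefore cyclically monotone, and $\Lambda T\Lambda^{-1}=\nabla u$ a.e. for a convex $u$ on $\mathbb R^d$ [19, Thm. 24.8]. We define $T$ everywhere by a selection from $\partial u$, and $S$ by a selection from $\partial u^*$, where $u^*$ is the Legendre transform. Both $T$ and $K$ move each coordinate by at most $1$.

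The distributional derivatives $H_{kl}=(\ell_k/\ell_l)\partial_lT_k$ form a periodic, positive semidefinite matrix of measures. Write $H=J\,dz+H^\perp$, with $H^\perp$ singular. Since $T(z)-z$ is periodic, $\langle H_{kk}\rangle=1$.

**Lemma 4.1.** Let $L(z)=\sup_{z'\ne z}|T(z')-T(z)|_\ell/|z'-z|_\ell$, and define $L^*$ likewise from $S$. For all $f$, $\ell$ and $t>0$,
$$\bar\nu\{L>t\}+\bar\nu\{L^*>t\}\le c/t.$$

*Proof.* Let $u$ be differentiable at $x=\Lambda z$, and let $v\ge0$ be $u$ minus its tangent plane there. Put $M=\mathcal M(\operatorname{tr}H)(z)$. The mean of $v$ on $\partial\mathsf B(x,r)$ is
$$\int_0^r\frac{\Delta u(\mathsf B(x,t))}{\operatorname{area}(\partial\mathsf B(x,t))}\,dt\le cMr^2.$$
A convex function is at most its mean over a centered ball, so $v\le cMr^2$ on $\mathsf B(x,r/2)$. Its subgradients on $\mathsf B(x,r/4)$ therefore have norm at most $cMr$. Thus $L\le cM$, and (1) applies. The same proof works for $u^*$. ∎

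### B. Convergence of the Jacobians

Let $\tau_k$ be the positive measure $\partial_kK_k$. Tile $\mathbb R^d$ by half-open dyadic cubes $Q$ of side $2^{-p}$. On each $Q$ put $B_k=\tau_k(\bar Q)/|Q|>0$, and let $B=\operatorname{diag}(B_k)$. The function $B_k$ depends only on $z_1,\dots,z_k$. Its mean is at most $2^d$, and it tends to $D_k$ a.e. as $p\to\infty$. Define
$$\hat J=B^{-1/2}JB^{-1/2},\qquad \mathcal E=\|\hat J-I\|\,dz+\operatorname{tr}(B^{-1}H^\perp).$$

**Lemma 4.2.** We have $\lim_{p\to\infty}\limsup_{\kappa\to0}\langle\mathcal E\rangle=0$. In particular, $J\to D$ in measure as $\kappa\to0$. Moreover, for $l\ne k$ and $\beta>0$,
$$|H_{kk}-B_k\,dz|\le B_k\mathcal E,\qquad |H_{kl}|\le\beta H_{ll}+\beta^{-1}B_k\mathcal E.\tag{4}$$

*Proof.* Consider the positive measure
$$\mathcal D=(\operatorname{tr}\hat J-d-\log\det\hat J)\,dz+\operatorname{tr}(B^{-1}H^\perp).$$
By (3),
$$\langle\mathcal D\rangle=\sum_k\big(\langle B_k^{-1}H_{kk}\rangle-1\big)+\sum_k\int_{\mathsf W}(\log B_k-\log D_k).$$
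By (T2), $H_{kk}\to\tau_k$ weakly, so $\limsup H_{kk}(Q)\le\tau_k(\bar Q)$. The first sum therefore has upper limit at most $0$ as $\kappa\to0$.

The second sum has upper limit at most $0$ as $p\to\infty$. Indeed, $\log^+B_k$ is uniformly integrable, and Fatou's lemma applies to $\log^-B_k$.

Now apply the inequality
$$|a-1|\le c\big((a-1-\log a)^{1/2}+(a-1-\log a)\big)$$
to the eigenvalues of $\hat J$. It gives $\langle\mathcal E\rangle\le c(\langle\mathcal D\rangle^{1/2}+\langle\mathcal D\rangle)$, which proves the limit.

The first bound in (4) is immediate. For the second, let $e=\|\hat J-I\|$. If $e\le1/2$, then $\hat J_{kl}^2/\hat J_{ll}\le2e^2\le e$. Otherwise $\hat J_{kl}^2/\hat J_{ll}\le\hat J_{kk}\le3e$. Hence $J_{kl}^2\le3B_keJ_{ll}$. The singular part satisfies $|H^\perp_{kl}|\le(H^\perp_{kk}H^\perp_{ll})^{1/2}$, in terms of densities with respect to $\operatorname{tr}H^\perp$. The arithmetic–geometric mean inequality finishes the proof. ∎

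### C. Comparison at All Scales

For a base point $z$ and $\rho,\lambda\in(0,\infty)$, define the magnified maps
$$G_\rho(x)=\rho^{-1}\Lambda\big(T(z+\rho\Lambda^{-1}x)-T(z)\big),\qquad \Gamma_k^\lambda(t)=\lambda\big(K_k(z_{<k},z_k+t/\lambda)-K_k(z)\big).$$
Put $\Gamma^0_k(t)=t$ and $\Gamma_k^\infty(t)=D_k(z)t$. For a.e. $z$, each $\Gamma^\lambda_k$ is strictly increasing, and $\lambda\mapsto\Gamma_k^\lambda$ is continuous from $[0,\infty]$ to $L^1_{\rm loc}(\mathbb R)$.

**Lemma 4.3.** For each $k$, as $\kappa\to0$,
$$\sup_{\rho>0}\int_{[-1,1]^d}\big|G_{\rho,k}(x)-\Gamma_k^{\ell_k/\rho}(x_k)\big|\,dx\to0\quad\text{in measure, as a function of }z.$$

*Proof.* Fix $r\in(0,1)$ and write $\lambda=\ell_k/\rho$.

*Case $\lambda\le r$.* Both functions are within $2r$ of $x_k$.

*Case $r\le\lambda\le1/r$.* Up to a factor depending only on $r$ and $d$, the integral is bounded by the average over $h\in Q_\ell(0,\ell_k/r)$ of
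$$|T_k-K_k|(z+h)+|T_k-K_k|(z)+|K_k(z+h)-K_k(z_{<k},z_k+h_k)|.$$
This bound does not involve $\lambda$. Here $|h_j|\le\kappa/r$ for $j<k$. So the integral of the bound in $z$ tends to $0$, by (T2) and the continuity of translations in $L^1$.

*Case $\lambda\ge1/r$.* Suppose that $z$ is farther than $r$ from the boundary of its dyadic cube. Then $B_k$ is constant on $Q_\ell(z,\rho)$, because the first $k$ coordinates move by at most $r$ there.

For a.e. $z$, the function $G_{\rho,k}(x)-B_k(z)x_k$ is continuous at $0$ and vanishes there. Its gradient is the rescaled $k$th row of $H-B_k(z)I\,dz$. Apply the Poincaré inequality for functions of bounded variation on the cubes $[-2^{-j},2^{-j}]^d$, and sum over $j\ge0$. By (4), for $\beta\le1$,
$$\int_{[-1,1]^d}|G_{\rho,k}(x)-B_k(z)x_k|\,dx\le c\beta\,\mathcal M(\operatorname{tr}H)(z)+c\beta^{-1}B_k(z)\,\mathcal M\mathcal E(z).$$
Also, for $|t|\le1$, we have $|\Gamma_k^\lambda(t)-B_k(z)t|\le|D_k(z)-B_k(z)|+o(1)$ as $r\to0$, uniformly in $\lambda\ge1/r$.

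Now let $\kappa\to0$, $r\to0$, $p\to\infty$ and $\beta\to0$, in this order. By (1) and Lemma 4.2, all the bounds tend to $0$ in measure. ∎

Convexity turns this average estimate into one that holds at every nearby point. Fix weights $\ell^s$ with $\kappa\to0$ as $s\to\infty$. We often suppress the index $s$.

**Definition 4.4.** A sequence of maps and points $(F^s,z^s)$ *tracks* $(K,z)$ if the following holds along every subsequence. Whenever
$$\rho_s>0,\qquad \ell_k/\rho_s\to\lambda_k\in[0,\infty]\ \text{ for all }k,\qquad \Lambda h^s/\rho_s\to x\in\mathbb R^d,$$
the vectors $\Lambda(F^s(z^s+h^s)-F^s(z^s))/\rho_s$ are bounded, and their limit points lie in
$$\prod_k\big[\Gamma_k^{\lambda_k}(x_k-),\,\Gamma_k^{\lambda_k}(x_k+)\big].$$
We use the same definition when $K$ is replaced by a composition of KR maps.

**Proposition 4.5.** Let $U\sim\bar\nu$. There is a subsequence along which, almost surely and for every $N$, $T^{(N)}(U)\to K^{(N)}(U)$ and $(T^{(N)},U)$ tracks $(K^{(N)},U)$.

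*Proof.* Put $Z_i^s=T^{(i)}(U)$ and $Z_i=K^{(i)}(U)$. Each is uniform and independent of $V_{i+1}$. By (T2), Lemma 2.1 and induction, $Z_i^s\to Z_i$ in probability.

Apply Lemma 4.3 with $f=f_{V_{i+1}}$ and base point $Z_i^s$. Lemma 2.1, with values in $C([0,\infty];L^1[-1,1])$, lets us move the base point of $\Gamma$ from $Z^s_i$ to $Z_i$. Pass to a subsequence on which all these convergences are almost sure.

With $\rho_s$ as in Definition 4.4, it follows that $G_{\rho_s}\to(\Gamma_k^{\lambda_k}(x_k))_k$ in $L^1_{\rm loc}$. Cubes larger than $[-1,1]^d$ are covered by rescaling $\rho$. These maps are gradients of convex functions, and the normalized potentials converge locally uniformly. Subgradients at convergent points are then bounded and accumulate in the subdifferential of the limit [19, Thm. 24.5]. Thus $(T_{V_{i+1}},Z_i^s)$ tracks $(K_{V_{i+1}},Z_i)$.

Finally, tracking is preserved under composition. The functions $\Gamma_k^\lambda$ of a composition are the compositions of the individual ones. For strictly increasing $\Gamma,\Gamma'$ we have $\Gamma'(\Gamma(t+)+)\le(\Gamma'\circ\Gamma)(t+)$, and the corresponding inequality holds for left limits. ∎

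## V. Reliability of PM

### A. Pairs of Trajectories

**Lemma 5.1.** Consider any PM scheme.

1. If it is reliable, then $\tilde W_n$ is a fixed function of $Y_{n:\infty}$, and the scheme is ergodic. Moreover, $\mathbb E|T^{(N)}(U)-T^{(N)}(U'')|\to0$ for any pair $U,U''$ of uniform points.
2. If it is not reliable, there is a pair $(U,U')$ such that $U$ is uniform, $U'$ has a density, $U\ne U'$ a.s., and $(T_{V_1}U,T_{V_1}U')$ has the law of $(U,U')$. Moreover, given $T_{V_1}U'=w$, the law of $V_1$ is $P_{Y|W=w}$.

*Proof.* 1) The first claim follows from stationarity, and ergodicity then follows from Kolmogorov's zero–one law. By (2), the expectation is at most $2\,\mathbb E|W-\mathbb E[W\mid Y_{1:N}]|$, which tends to $0$.

2) Let $\psi$ be the law of $W$ given $Y_{1:\infty}$, and $\psi'$ the law of $\tilde W_2$ given $Y_{2:\infty}$. Since $Y_1$ is independent of $(\tilde W_2,Y_{2:\infty})$, the measure $\psi$ is the image of $\psi'$ under $T_{Y_1}$. Almost surely this map is injective on a set of full $\psi'$-measure. The event that $\psi$ is a point mass is therefore shift-invariant. Its probability is less than one, hence zero.

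Draw $U$ from $\psi$, and then draw $U'$ from $\psi$ conditioned to differ from $U$. This operation commutes with injective maps, which gives the invariance. Every Lebesgue null set is a.s. $\psi$-null, so $U'$ has a density $\gamma$.

Invariance of the law of $U'$ says that $\gamma(W)=\mathbb E[\gamma(\tilde W_2)\mid W]$. The variables $\gamma(W)$ and $\gamma(\tilde W_2)$ have the same law. The equality case of Jensen's inequality for $\sqrt{1+t^2}$ shows that they are equal a.s. Hence $(T_{V_1}U',V_1)$ has density $\gamma(w)$ with respect to $P_{W,Y}$, which is the last claim. ∎

### B. The Knothe–Rosenblatt Scheme

**Theorem 5.2.** For the KR scheme, (C1), ergodicity and reliability are equivalent.

*Proof.* Reliability implies ergodicity by Lemma 5.1. Put $\zeta_n=(\tilde W_n[{<}k],Y_n)$, so that $\tilde W_{n+1}[k]=F_k(\tilde W_n[k]\mid\zeta_n)$. If (C1) fails at $(k,\theta)$, then $F_k(\theta\mid\zeta_n)=\theta$ a.s. The events $\{\tilde W_n[k]\le\theta\}$ then coincide a.s., and they form a tail event of probability $\theta$. So ergodicity implies (C1).

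Now assume (C1), and suppose inductively that $W_{<k}$ is a function of the outputs. Then $(\zeta_n)$ is a stationary function of an i.i.d. sequence. Fix $t\in(0,1)$, and define $M_0=t$ and $M_n=F_k(M_{n-1}\mid\zeta_n)$.

The variable $\tilde W_{n+1}[k]$ is uniform and independent of
$$\sigma(\tilde W_{n+1}[{<}k],Y_{1:n})=\sigma(W_{<k},Y_{1:n}).$$
Monotonicity of $F_k$ therefore gives $M_n=\mathbb P(W_k\le t\mid W_{<k},Y_{1:n})$. This martingale converges to $M_\infty=\mathbb P(W_k\le t\mid Y_{1:\infty})$.

Let $\Delta(\theta)=\mathbb E|F_k(\theta\mid\zeta_1)-\theta|$. This function is continuous, and it is positive on $(0,1)$ by (C1). If $a<M_\infty<b$ with $a,b\in(0,1)$ rational, then for large $n$,
$$|M_n-M_{n-1}|\ge|F_k(a\mid\zeta_n)-a|-\big(F_k(b\mid\zeta_n)-F_k(a\mid\zeta_n)\big)-(b-a).$$
Averaging over $n$ and using the ergodic theorem gives $\Delta(a)\le2(b-a)$. Letting $a,b\to M_\infty$ yields a contradiction. Thus $M_\infty\in\{0,1\}$ a.s. for every $t$, and $W_k$ is a function of the outputs. ∎

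### C. The Brenier Scheme

**Theorem 5.3.** Under (C1) and (C2), there is $\kappa_0>0$ such that every Brenier scheme with $\kappa\le\kappa_0$ is reliable and ergodic.

*Proof.* By Lemma 5.1 it suffices to prove reliability. Suppose that it fails for a sequence of weights with $\kappa\to0$. Take the pairs $(U,U')$ of Lemma 5.1(2), realized with the same $U$ for all $s$, and pass to the subsequence of Proposition 4.5. Put
$$U_n=T^{(n)}(U),\qquad U_n'=T^{(n)}(U'),\qquad \rho_n=|U_n'-U_n|_\ell>0.$$
For each $s$, the process $(U_n,U_n')$ is stationary. Fix a small $\delta>0$. Below, $\epsilon(\delta)$ denotes quantities that depend only on $\delta$ and $d$ and tend to $0$ with $\delta$.

*Step 1: slopes of the KR iterates.* Let $q_k=K^{(N)}_k(U[{<}k],\cdot)$, and define
$$m^\delta=\max_k\ \sup_{t\in[\delta,1-\delta],\ t\ne U[k]}\frac{|q_k(t\pm)-q_k(U[k])|}{|t-U[k]|}.$$
Define $m^0$ in the same way with $t\in[0,1]$.

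The increasing function $q_k$ is independent of $U[k]$, and $dq_k$ has mass at most $2$ on $[0,1]$. The one-dimensional maximal inequality gives $\mathbb P(m^0>t)\le c/t$, uniformly in $N$.

Let $U''$ be $U$ with its $k$th coordinate redrawn. Then
$$\delta^2\,\mathbb E\,dq_k([\delta,1-\delta])\le\mathbb E|K^{(N)}(U)-K^{(N)}(U'')|.$$
The right side tends to $0$ as $N\to\infty$, by Theorem 5.2 and Lemma 5.1. Using the maximal inequality again, choose $N$ so that the event
$$E=\{U\in(\delta,1-\delta)^d,\ m^\delta\le2\delta\}$$
has probability at least $1-(2d+1)\delta$.

*Step 2: the second point is usually near a face.* Call a pair $(z,z')$ *pinned* if, for some $k$,
$$z'_k\notin[\delta,1-\delta]\quad\text{and}\quad|z'-z|_\ell\le\ell_k/\delta.\tag{5}$$
Apply tracking with $h^s=U'-U$ and $\rho_s=\rho_0$, along any subsequence on which the limits $\lambda_k$ and $x$ exist. Then $|x_k|\le1$. The limiting contribution of coordinate $k$ to $\rho_N/\rho_0$ is bounded as follows.

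- If $\lambda_k=0$, then $x_k=0$ and the contribution is $0$.
- If $\lambda_k=\infty$, it is at most $q_k'(U[k])$.
- Otherwise it is at most $\lambda_k|q_k(t\pm)-q_k(U[k])|$, where $t=U[k]+x_k/\lambda_k=\lim U'[k]$. This is at most $m^0$ and at most $2\lambda_k$. It is at most $m^\delta$ if $t\in[\delta,1-\delta]$.

Hence $\limsup_s\rho_N/\rho_0\le m^0$ a.s. Moreover, a.s. on $E$, for all large $s$ either $(U,U')$ is pinned or $\rho_N/\rho_0\le3\delta$.

By Lemma 4.1, the variables $\log^+(\rho_N/\rho_0)$ are uniformly integrable in $s$. Therefore
$$\limsup_s\mathbb E\log^+(\rho_N/\rho_0)\le\mathbb E\log^+m^0\le c.$$
Since $\rho_0$ and $\rho_N$ have the same law,
$$\mathbb E\log^+\frac{\rho_0}{\rho_N}=\int_0^\infty\mathbb P(\rho_N\le t<\rho_0)\frac{dt}t=\int_0^\infty\mathbb P(\rho_0\le t<\rho_N)\frac{dt}t=\mathbb E\log^+\frac{\rho_N}{\rho_0}.$$
It follows that
$$\limsup_s\mathbb P\big((U,U')\text{ is not pinned}\big)\le\frac c{\log(1/(3\delta))}+(2d+1)\delta=\epsilon(\delta).$$

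*Step 3: the face rarely changes.* Let $k_n$ be the first index $k$ with $U_n'[k]\notin[\delta,1-\delta]$, or $d+1$ if there is none. Let $i_n\in\{0,1\}$ be the endpoint nearest to that coordinate, or $0$ if there is none. The label $\chi_n=(k_n,i_n)$ is a function of $U_n'$ alone.

Call time $n$ *settled* if $(U_n,U_n')$ is pinned and $U_n\in[2\delta,1-2\delta]^d$. For large $s$ this has probability at least $1-\epsilon(\delta)$. At a settled time, (5) shows that the earlier coordinates of the two points differ by at most $\kappa/\delta$. So once $\kappa<\delta^2$, the index in (5) equals $k_n$, and
$$\delta\ell_{k_n}\le\rho_n\le\ell_{k_n}/\delta,\qquad |U_n'[j]-U_n[j]|\le\kappa/\delta\quad(j<k_n).\tag{6}$$

If times $0$ and $1$ are settled and $k_1<k_0$, then $\rho_1/\rho_0\ge\delta^2/\kappa$. By Lemma 4.1, the probability of this tends to $0$. Since $k_0$ and $k_1$ have the same mean, we also have $\mathbb P(k_1>k_0)\le d\,\mathbb P(k_1<k_0)$.

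Suppose next that both times are settled, $k_0=k_1=k$, $i_0=0$ and $i_1=1$. Then $U_0'[k]<U_0[k]$, while $U_1'[k]-U_1[k]\ge\delta$. By (6), tracking applies at the scale $\rho_s=\ell_k$, and it gives $\limsup(U_1'[k]-U_1[k])\le0$. So a.s. this case occurs for only finitely many $s$. The opposite change of side is symmetric. Thus
$$\limsup_s\mathbb P(\chi_1\ne\chi_0)\le\epsilon(\delta).\tag{7}$$

*Step 4: the channel detects the face.* Let $N\ge1$ now be arbitrary. For each face $\chi=(k,i)$, take $g_\chi$ and $h_\chi$ from (C2), and regard $h_\chi$ as a function on the closed cube. Take $\delta$ smaller than the distances in (C2).

The label $\chi_0$ is independent of $V_N$. Using (7), then Lemma 5.1(2) with (C2), and then (6) with (7), we obtain
$$\begin{aligned}0=\mathbb E[g_\chi(V_N);\chi_0=\chi]&\ge\mathbb E[g_\chi(V_N);\chi_N=\chi]-\mathrm{err}\\&\ge\mathbb E[h_\chi(U_N');\chi_N=\chi]-\mathrm{err}\\&\ge\mathbb E[h_\chi(U_N);\chi_0=\chi]-\mathrm{err}.\end{aligned}$$
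Here each error has upper limit $O(N\epsilon(\delta))$ as $s\to\infty$, with a constant depending only on the functions in (C2).

We have $U_N\to K^{(N)}(U)$. Let $U''$ be an independent uniform point. By Theorem 5.2 and Lemma 5.1, replacing $K^{(N)}(U)$ by $K^{(N)}(U'')$ changes the last expectation by at most some $\omega_N$, which is independent of $s$ and $\delta$ and tends to $0$. The point $K^{(N)}(U'')$ is uniform and independent of $\chi_0$. Summing over the $2d$ faces gives
$$(1-\epsilon(\delta))\min_\chi\int h_\chi\le2d\,\omega_N+O(N\epsilon(\delta)).$$
This is false when $N$ is large and $\delta$ is then taken small. ∎

## VI. Achieving Any Rate $R<C$

In this section the scheme is reliable. Extend $(Y_n)$ to a two-sided i.i.d. sequence. By Lemma 5.1, this extends $(\tilde W_n)$ as well. A *stationary sequence* will mean a fixed function of the shifts of $(Y_n)$, so its ergodic averages have constant limits.

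### A. Convex Decoding Sets

The decoder pulls back many small balls and takes a vote. This yields convex sets and almost sure guarantees together.

**Lemma 6.1.** Let $r_m>0$ be stationary, and suppose that $T_{1:m}$ is a.s. continuous at $\tilde W_{m+1}$. Let $\mathcal P_m$ be the closed convex hull of $T_{1:m}(\mathsf B(\tilde W_{m+1},r_m))$.

If $\liminf-\frac1m\log|\mathcal P_m|\ge R$ a.s., then every rate below $R$ is achieved, and a.s. $W\in A_n$ for all large $n$. If also $\operatorname{diam}\mathcal P_m=O(e^{-a'm})$ and $0<a<a'$, we can arrange that $\operatorname{diam}A_n\le e^{-an}$ for all large $n$.

*Proof.* Let $\beta=1/(d+3)$ and $Z_m=\mathbb E[\tilde W_{m+1}\mid Y_{m+1:m+N}]$. Call $m$ *good* if $r_m\ge2r$ and $|Z_m-\tilde W_{m+1}|<r$. By reliability, we can choose $r$ and then $N$ so that this has probability greater than $1-\beta$.

Let $E_m$ be the closed convex hull of the images under $T_{1:m}$ of the rational points of $\mathsf B(Z_m,r)$. This set is determined by $Y_{1:m+N}$. For good $m$, we have $W\in E_m\subset\mathcal P_m$.

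Fix a small $\eta>0$ and consider the indices $(1-\eta)n\le m\le n-N$. Let $\mathcal G_n$ be the set of points of the closed cube that are missed by at most a fraction $\beta$ of these $E_m$. Let $A_n$ be the open $e^{-n^2}$-neighborhood of $\operatorname{conv}\mathcal G_n$, intersected with $\mathsf W$.

By the ergodic theorem, for large $n$ at most a fraction $\beta$ of the indices are bad. Hence $W\in\mathcal G_n$. By Carathéodory's theorem, each point of $\operatorname{conv}\mathcal G_n$ is missed by at most a fraction $(d+1)\beta$ of the sets. Since $(d+2)\beta<1$, it lies in some good $E_m$. Therefore
$$\operatorname{conv}\mathcal G_n\subset\bigcup_{(1-\eta)n\le m\le n}\mathcal P_m.$$
Each $\mathcal P_m$ contains $W$, and the neighborhood adds volume $O(e^{-n^2})$. The volume and diameter bounds follow for small $\eta$.

Finally, let $\Omega_j=\{W\in A_n\text{ for all }n\ge j\}$. By reliability this event is determined by the outputs. For $n\ge j$ we have $\psi_n(A_n)\ge\mathbb P(\Omega_j\mid Y_{1:n})$, and the right side tends to $1_{\Omega_j}$. Hence $\psi_n(A_n)\to1$ a.s. ∎

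**Lemma 6.2.** Let $(g_i,\varrho_i)$ be stationary, with $\mathbb Eg_i^+<\infty$, $\mathbb Eg_i<-a<0$, $\varrho_i>0$ and $\mathbb E\log^+(1/\varrho_i)<\infty$. There is a stationary $r_m>0$ with the following property. Suppose that nonnegative numbers $t_i$ satisfy $t_{m+1}\le r_m$, and $t_i\le e^{g_i}t_{i+1}$ whenever $t_{i+1}\le\varrho_i$. Then
$$t_{m+1-j}\le\min(\varrho_{m-j},e^{-aj})\qquad(j\ge0).$$

*Proof.* Take
$$r_m=\inf_{j\ge0}\ \min(\varrho_{m-j},e^{-aj})\exp\Big(-\sum_{i=m-j+1}^mg_i\Big).$$
This is positive by the ergodic theorem and the Borel–Cantelli lemma. The claim follows by induction on $j$. ∎

### B. The Knothe–Rosenblatt Scheme

**Theorem 6.3.** Under (C1) and (C3), the KR scheme achieves every rate below $C$.

*Proof.* By (C3) and induction on the coordinate, the preimage of a grid cell under $K_y$ is a box. On this box, $K_y$ is a product of one-dimensional quantile functions. The number of boxes is bounded independently of $y$. So the distance from $\tilde W_{i+1}$ to the boundary of its box for $K_{Y_i}$ is less than $t$ with probability $O(t)$. Let $\varrho_i$ be the minimum of half this distance and a constant $r$.

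Let $q$ be the $k$th quantile function on that box, let $z=\tilde W_{i+1}[k]$, and put
$$g_i=\log\sup_{0<|t|\le\varrho_i}|q(z+t)-q(z)|/|t|.$$
The one-dimensional maximal inequality shows that $g_i^+$ is integrable. As $r\downarrow0$, $\mathbb Eg_i$ decreases to $\mathbb E\log D_k=-I_k$.

Fix $0<\epsilon<I_{\min}$. Apply Lemma 6.2 to the one-dimensional maps of each coordinate, with $a=I_k-\epsilon$, and take the smallest of the $d$ radii. The resulting trajectories stay inside the boxes, so they are trajectories of the maps $K_{Y_i}$. Thus $\mathcal P_m$ lies in a box with sides $2e^{-m(I_k-\epsilon)}$. Theorem 5.2 and Lemma 6.1 finish the proof. ∎

### C. The Brenier Scheme

In this subsection we use the coordinates $\Lambda z$, in which $T_{Y_i}$ is the gradient of a convex function. This changes distances and volumes only by bounded factors. Let $J_i$ be the derivative of $T_{Y_i}$ at $\tilde W_{i+1}$, and let $L_i$ be its pointwise Euclidean Lipschitz constant there. By Lemma 4.1, $\mathbb P(L_i>t)\le c/t$.

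**Lemma 6.4.** Fix $\ell$ and assume (C4). There is a stationary $\Theta_i\ge1$, with $\mathbb E\log\Theta_i<\infty$, such that a.s., for all $h$,
$$|T_{Y_i}(\tilde W_{i+1}+h)-\tilde W_i-J_ih|\le\Theta_i|h|^{1+\alpha}.\tag{8}$$

*Proof.* Write $f=f_{Y_i}$, $w=\tilde W_i$, $z=\tilde W_{i+1}$ and $L=L_i$. Let $L^*$ be the pointwise Lipschitz constant of $\partial u^*$ at $w$. Enlarge $\Theta$ so that the ball in (C4) lies inside the cube. Young's inequality gives
$$\tfrac12f\log^+L^*\le f\log f+\max(1,L^*)^{1/2}.$$
So $\mathbb E\log^+L^*<\infty$ by Lemma 4.1. Hence
$$\Xi=2+L+L^*+\Theta+f(w)+1/f(w)$$
has an integrable logarithm. Call a quantity *polynomial* if it is bounded by a power of $\Xi$ depending only on $d,\alpha,\ell$.

For a Borel set $E$, the set $\partial u^*(E)$ agrees with $(\nabla u)^{-1}(E)$ up to a null set. Thus $\det D^2u^*=f$ in the Alexandrov sense. Let $v$ be $u^*$ minus its tangent plane at $w$. The two Lipschitz bounds and Legendre duality give
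$$\frac{|w'-w|^2}{2L}\le v(w')\le\frac{L^*}2|w'-w|^2.\tag{9}$$

Consider the section $\{v<t\}$. By John's lemma, it is the image under an affine map $P$ of a domain as in (T3). By (9) and (C4), we can choose $t$, with $1/t$ polynomial, so small that $f\circ P/f(w)$ satisfies the hypotheses of (T3). By (9), the linear part of $P$ and its inverse have polynomial norms.

Apply (T3) to the multiple of $(v-t)\circ P$ whose Hessian determinant is $f\circ P/f(w)$. The multiplier and its reciprocal are polynomial. The minimum point of this function lies at distance at least $c$ from the boundary, by the comparison principle and Alexandrov's maximum principle [20, Sec. 2.1]. Undoing the normalization gives a polynomial $\Xi'$ such that
$$|\nabla u^*(w')-z-J_i^{-1}(w'-w)|\le\Xi'|w'-w|^{1+\alpha}\qquad\text{for }|w'-w|\le1/\Xi'.$$

For $|h|\le1/(L\Xi')$, take $w'=T_{Y_i}(z+h)$. Then $\nabla u^*(w')=z+h$ and $|w'-w|\le L|h|$. Multiplying by $J_i$, whose norm is at most $L$, gives (8) with a polynomial constant. For larger $h$, the left side of (8) is at most $2L|h|$, which also gives a polynomial constant. ∎

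**Theorem 6.5.** Assume (C1) and (C2), and let $0<a<I_{\min}$. For all sufficiently small $\kappa$, the Brenier scheme achieves rate $da$, with $\operatorname{diam}A_n\le e^{-an}$ for all large $n$. If also (C4) holds and $I_{\max}<(1+\alpha)I_{\min}$, then for all sufficiently small $\kappa$ it achieves every rate below $C$.

*Proof.* Choose $a<a'<I_{\min}$ and $b>I_{\max}$. For the second claim, choose them with $b<(1+\alpha)a'$.

*Step 1: growth of the Jacobian products.* We claim that for some $N$ and all small $\kappa$,
$$\mathbb E\log\|J_1\cdots J_N\|<-Na',\qquad \mathbb E\log\|(J_1\cdots J_N)^{-1}\|<Nb.\tag{10}$$
For the diagonal matrices $D$ along a KR trajectory, these inequalities hold for large $N$, by Theorem 5.2 and the $L^1$ ergodic theorem. By Lemmas 4.2 and 2.1, and the convergence of trajectories in Proposition 4.5, the product $J_1\cdots J_N$ converges in law to the diagonal product as $\kappa\to0$.

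The positive parts of both logarithms are uniformly integrable, because
$$\|J_i\|\le L_i,\qquad \|J_i^{-1}\|\le L_i^{d-1}f_{Y_i}(\tilde W_i).$$
Fatou's lemma applied to the negative parts now gives (10).

Fix weights for which (10) and Theorem 5.3 hold. Treat $N$ channel uses as one step, and update the decoded set only at the ends of blocks. The Lipschitz constant of a block is at most $\prod_jL_j$. If (8) holds for single steps, it holds for a block with constant $\sum_i\Theta_i\prod_j\max(1,L_j)^2$. Both constants have integrable $\log^+$. After multiplying $a,a',b,C$ by $N$, we may therefore assume that $N=1$.

*Step 2: contraction.* Put
$$g_i=\log\sup_{0<|h|\le r}|T_{Y_i}(\tilde W_{i+1}+h)-\tilde W_i|/|h|\le\log L_i.$$
As $r\downarrow0$, this decreases to $\log\|J_i\|$. So $\mathbb Eg_i<-a'$ for some $r$. Take $r_m$ from Lemma 6.2 with $\varrho_i=r$.

For $|h_{m+1}|\le r_m$, define $h_i=T_{Y_i}(\tilde W_{i+1}+h_{i+1})-\tilde W_i$. Then
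$$|h_{i+1}|\le e^{-a'(m-i)}\qquad(0\le i\le m).\tag{11}$$
Thus $\operatorname{diam}\mathcal P_m\le2e^{-a'm}$, and Lemma 6.1 proves the first claim.

*Step 3: linearization.* Write $h_i=J_ih_{i+1}+e_i$. Then
$$h_1=J_1\cdots J_m\Big(h_{m+1}+\sum_{i=1}^m(J_i\cdots J_m)^{-1}e_i\Big).$$
By (8) and (11), $|e_i|\le\Theta_ie^{-(1+\alpha)a'(m-i)}$. The ergodic theorem gives, a.s. and uniformly in $1\le i\le m$,
$$\Theta_i\le e^{o(m)},\qquad \|(J_i\cdots J_m)^{-1}\|\le e^{b(m-i)+o(m)}.$$
Since $b<(1+\alpha)a'$, the vector in parentheses has norm at most $e^{o(m)}$.

Hence $\mathcal P_m$ lies in the ellipsoid $W+J_1\cdots J_m\,\mathsf B(0,e^{o(m)})$. By (T1) and the ergodic theorem, its volume is
$$e^{o(m)}\prod_{i=1}^mf_{Y_i}(\tilde W_i)^{-1}=e^{-mC+o(m)}.$$
Lemma 6.1 proves the second claim. ∎

Collecting these results gives the main theorem.

**Theorem 6.6.** Let the message point be uniform on $(0,1)^d$. Consider any memoryless channel and input law with $0<C<\infty$, and any input map $\phi$.

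1. For the KR scheme, (C1), ergodicity and reliability are equivalent. Under (C3), they are also equivalent to achieving every rate below $C$.
2. Assume (C1) and (C2), and let $0<a<I_{\min}$. There is $\kappa_0>0$ such that every Brenier scheme with $\kappa\le\kappa_0$ is ergodic, is reliable, and achieves rate $da$ with sets of diameter eventually at most $e^{-an}$.
3. Assume (C1), (C2), (C4) and $I_{\max}<(1+\alpha)I_{\min}$. There is $\kappa_0>0$ such that every Brenier scheme with $\kappa\le\kappa_0$ achieves every rate below $C$.

In each achievability statement, almost surely $W\in A_n$ for all large $n$, and $\psi_n(A_n)\to1$.

*Proof.* Part 1 follows from Theorems 5.2 and 6.3 and Definition 3.1. Parts 2 and 3 follow from Theorems 5.3 and 6.5. The last sentence follows from Lemma 6.1 and its proof. ∎

## VII. Applications and Examples

### A. An Input Map for Every Channel

The following construction is a form of time sharing in which the state itself decides which coordinate is sent.

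**Proposition 7.1.** For every $d$, and every channel and input law with $0<C<\infty$, there is an input map that satisfies (C1)–(C3) and has $I_1=\dots=I_d=C/d$. If $P_X^*$ has finite support, it also satisfies (C4).

*Proof.* Since $C>0$, there is a bounded $g$ with $\mathbb Eg(Y)=0$ such that $\sigma(x)=\mathbb E[g(Y)\mid X=x]$ is not a.s. zero. Choose $b>0$ so that both $\{\sigma\ge2b\}$ and $\{\sigma\le-2b\}$ have positive probability. Put $\epsilon=b/(2d)$.

Choose a measurable $\xi$ that pushes the uniform law on $(0,1)$ to $P_X^*$, with $\lfloor\sigma\circ\xi/\epsilon\rfloor$ nondecreasing. This is done by assigning consecutive intervals to the finitely many level sets. If $P_X^*$ has finite support, take $\xi$ to be a step function.

Let $t_0=\mathbb P(\sigma(X)<0)$. The function $\sigma\circ\xi$ is negative before $t_0$ and nonnegative after it. It is at most $-b$ near $0$ and at least $b$ near $1$. Its integral is zero, so
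$$\Psi(t)=\int_0^t\sigma\circ\xi<0\qquad(0<t<1).$$

Put $\beta_k=1/(d-k+1)$. Call coordinate $k$ *active* in either of two cases:

- $w_k\le\beta_kt_0$, and then set $t=w_k/\beta_k$;
- $w_k>1-\beta_k(1-t_0)$, and then set $t=1-(1-w_k)/\beta_k$.

Define $\phi(w)=\xi(t)$, using the first active coordinate. Each $k$ is the first active coordinate with probability $1/d$, and given this, $t$ is uniform. So $\phi$ is an input map.

Given $W_1,\dots,W_k$, either the input is known, which has probability $k/d$, or it still has law $P_X^*$. Thus $I_1+\dots+I_k=kC/d$.

For $\theta\in(0,1)$, we have $\mathbb E[g(Y);W_k\le\theta]=\Psi(t)/d$ for some $t\in(0,1)$. This is negative, which gives (C1).

The function $F_k$ depends on $w_{<k}$ only through whether an earlier coordinate is active. This gives (C3).

For (C2), consider $w$ near the face $w_k=1$. If no earlier coordinate is active, which has probability at least $1/d$, then $\mathbb E[g(Y)\mid W=w]\ge b$. On the remaining set, this conditional mean is a function of $w_{<k}$ with integral zero, and it exceeds a step function by at most $\epsilon$. So it has a step minorant with integral at least $b/d-\epsilon>0$, and hence a continuous minorant with positive integral. For the face $w_k=0$, use $-g$.

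If $\xi$ is a step function, then $\phi$ is constant on the cells of a grid, which gives (C4). ∎

**Corollary 7.2.** Consider any $d$ and any memoryless channel whose capacity $C$ is positive, finite and attained. With the input map of Proposition 7.1:

1. The KR scheme achieves every rate below $C$.
2. For each $R<C$, every Brenier scheme with sufficiently small $\kappa$ is ergodic and achieves $R$.
3. If $P_X^*$ has finite support, every Brenier scheme with sufficiently small $\kappa$ achieves all rates below $C$. This covers every finite-input channel of positive capacity.

### B. The Four-Quadrant Interface

In [1, Sec. VII-B], $d=2$ and $\phi(w)\in\{0,1\}^2$ is the quadrant containing $w$. The channel reports the correct quadrant with probability $1-p$, and each other quadrant with probability $p/3$.

**Corollary 7.3.** For every $0\le p<3/4$, the KR scheme and all Brenier schemes with sufficiently small $\ell_2/\ell_1$ achieve every rate below capacity.

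*Proof.* Let $r=1-4p/3\in(0,1]$. Then $\mathbb E[2Y[k]-1\mid W=w]$ equals $-r$ for $w_k<1/2$ and $r$ for $w_k>1/2$. This gives (C1) and (C2). Since $\phi$ is constant on a grid, (C3) holds, and (C4) holds for every $\alpha<1$.

It remains to show that $I_1\le I_2<2I_1$. By independence and symmetry, $I_2\ge I(W_2;Y)=I_1$. Next,
$$I_1=\tfrac{1+r}2\log(1+r)+\tfrac{1-r}2\log(1-r),\qquad C=\tfrac{1+3r}4\log(1+3r)+\tfrac{3(1-r)}4\log(1-r).$$
The function $3I_1-C$ and its derivative vanish at $r=0$. Its second derivative is
$$\frac3{1-r}\Big(\frac1{1+r}-\frac1{1+3r}\Big)>0\qquad(0<r<1).$$
Hence $C<3I_1$, that is, $I_2<2I_1$. ∎

### C. Failure of the General Equivalence

**Example 7.4 (ergodic but unreliable).** Take $d=2$, a binary symmetric channel with crossover probability in $(0,1/2)$, and $\phi(w)=1_{\{w_1>1/2\}}$. For an irrational $\omega$, put
$$S_y(w)=\big(F_1(w_1\mid y),\ w_2+\omega y\bmod1\big).$$
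This is a PM scheme. It is unreliable, because $W_2$ is independent of all the outputs.

To prove ergodicity, consider $F(w)=a(w_1)e^{2\pi\mathrm imw_2}$ with $a$ bounded and $m\in\mathbb Z$. By Theorem 5.2 with $d=1$, $a(W_1)$ can be approximated in $L^2$ by a function $a_j(Y_{1:j})$. Also,
$$W_2=\tilde W_{n+1}[2]-\omega\sum_{i\le n}Y_i\bmod1,$$
and $Y_{1:n}$ is independent of $\tilde W_{n+1}$. After replacing $a$ by $a_j$, the conditional mean of $F(W)$ given $\tilde W_{n+1}$ is constant if $m=0$. If $m\ne0$, its modulus is at most $\|a_j\|_\infty|\cos\pi m\omega|^{n-j}$.

By density, $\mathbb E[F(W)\mid\tilde W_{n+1}]\to\mathbb EF(W)$ in $L^2$ for every $F\in L^2$. By stationarity and the Markov property, a tail event is then independent of each $\tilde W_n$, and hence of each $\tilde W_{1:n}$. So the tail is trivial.

This failure is an instance of the invalid exchange of intersection and supremum of $\sigma$-fields that is well known in filtering theory [16].

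**Example 7.5 (reliable but not capacity-achieving).** Take $d=2$ and $\phi(w)=(\Phi^{-1}(w_1),\Phi^{-1}(w_2))$, where $\Phi$ is the standard normal distribution function. Let $Y=X+Z$ with $Z\sim\mathcal N(0,\Sigma)$, where
$$I+\Sigma^{-1}=(AA^{\mathsf T})^{-1},\qquad A=\begin{pmatrix}1/2&0\\3/8&1/8\end{pmatrix}.$$
Since $\|A\|<1$, $\Sigma$ is positive definite. The input $\mathcal N(0,I)$ achieves capacity for the cost $x^{\mathsf T}(I+\Sigma)^{-1}x$, because $D(P_{Y|X=x}\|P_Y)$ is an increasing affine function of this cost. The capacity is $C=-\log\det A=4\log2$.

In input coordinates, the KR map is $x\mapsto Ax+\mathbb E[X\mid Y=y]$. So given $Y_{1:n}$, the first input has the law of $\mu_n+A^nG$, with $G$ standard normal. The scheme is reliable, and $\mu_n\to X_1$ a.s. Moreover,
$$A^nG=2^{-n}G_1(1,1)+O(8^{-n}|G|).$$
A posterior sample of $W$ therefore lies within $O(8^{-n}|G|)$ of $\gamma_n(2^{-n}G_1)$, where
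$$\gamma_n(t)=\big(\Phi(\mu_n[1]+t),\ \Phi(\mu_n[2]+t)\big).$$
The determinant $\det(\gamma_n'(0),\gamma_n''(0))$ converges to
$$\Phi'(X_1[1])\,\Phi'(X_1[2])\,(X_1[1]-X_1[2]),$$
which is a.s. nonzero.

Take three independent copies of $G$. By Taylor's formula, $8^n$ times the area of the triangle formed by the three posterior samples converges to an a.s. positive limit. A convex set of posterior mass at least $1/2$ contains this triangle with probability at least $1/8$. Almost surely, then, such sets have area at least a positive random constant times $8^{-n}$, for all large $n$. No rate above $3\log2=\frac34C$ is achieved.

## VIII. Discussion and Conclusion

In dimension two and above, ergodicity, reliability and achieving capacity with convex sets are distinct properties. Reliability requires pairs of trajectories to merge. Convex decoding at capacity requires in addition that the posterior not be bent too much relative to its thickness. For KR maps, and for Brenier maps with separated weights, Theorem 6.6 gives single-letter conditions that secure both. Corollary 7.2 shows that a suitable input map makes every rate below capacity available.

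Several questions remain open:

- The threshold $\kappa_0$ comes from a compactness argument and is not explicit.
- Our proofs use the geometry of a box and the separation of the weights. They do not decide the case of equal weights on the cube, or of other convex message sets.
- Without (C4), the Brenier weights in Corollary 7.2 depend on the target rate. We do not know whether this dependence can always be removed.

## References

[1] D. A. Mesa, R. Ma, S. Gorantla and T. P. Coleman, "Construction and analysis of posterior matching in arbitrary dimensions via optimal transport," arXiv:1901.02523, 2019.

[2] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 9, 1963.

[4] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

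[5] C. T. Li and A. El Gamal, "An efficient feedback coding scheme with low error probability for discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[6] O. Shayevitz and M. Feder, "A simple proof for the optimality of randomized posterior matching," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[7] R. C. Yavas, "Posterior matching over binary-input memoryless symmetric channels: Non-asymptotic bounds and low-complexity encoding," arXiv:2604.03038, 2026.

[8] A. Xu, "Optimal feedback communication with information maximization and distortion minimization," arXiv:2606.09698, 2026.

[9] G. Carlier, A. Galichon and F. Santambrogio, "From Knothe's transport to Brenier's map and a continuation method for optimal transport," *SIAM J. Math. Anal.*, vol. 41, 2010.

[10] N. Bonnotte, "From Knothe's rearrangement to Brenier's optimal transport map," *SIAM J. Math. Anal.*, vol. 45, 2013.

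[11] Y. Le Jan, "Équilibre statistique pour les produits de difféomorphismes aléatoires indépendants," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 23, 1987.

[12] J. Newman, "Necessary and sufficient conditions for stable synchronization in random dynamical systems," *Ergodic Theory Dynam. Systems*, vol. 38, 2018.

[13] D. Ruelle, "Ergodic theory of differentiable dynamical systems," *Publ. Math. IHÉS*, vol. 50, 1979.

[14] D. Malicet, "Random walks on Homeo($S^1$)," *Comm. Math. Phys.*, vol. 356, 2017.

[15] S. Brofferio, H. Oppelmayer and T. Szarek, "Unique ergodicity for random noninvertible maps on an interval," arXiv:2401.12361, 2024.

[16] R. van Handel, "On the exchange of intersection and supremum of $\sigma$-fields in filtering theory," *Israel J. Math.*, vol. 192, 2012.

[17] C. Villani, *Topics in Optimal Transportation*. American Mathematical Society, 2003.

[18] L. A. Caffarelli, "Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation," *Ann. of Math.*, vol. 131, 1990.

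[19] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[20] G. De Philippis and A. Figalli, "The Monge–Ampère equation and its link to optimal transportation," *Bull. Amer. Math. Soc.*, vol. 51, 2014.
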